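# Deniable and Hidable Communication over Multipath Networks with Memory: Capacity and a Computability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice is connected to Bob by parallel noiseless links with finite alphabets, and Willie taps one set of links from a known family. With no shared key, Alice wants to send a message while Willie learns neither its content (hidability) nor that it was sent (deniability). Kadhe, Jaggi, Bakshi and Sprintson found the capacity when Alice's innocent traffic is i.i.d., and left open traffic with memory. We determine this capacity for all stationary ergodic traffic.

We then prove a dichotomy for traffic that is a Markov chain with rational transition probabilities. If Willie's family is an acyclic hypergraph, the capacity can be computed to any accuracy. For every other family, the simplest being "any two of three links", the capacities that occur as the chain and its alphabets vary are exactly the nonnegative upper semicomputable reals. In particular, there is a single three-link network whose capacity is an uncomputable number, and no algorithm can tell capacity zero from capacity at least one. Both statements hold for chains that forget their past completely in two steps. Forbidden transitions are essential: if all transition probabilities are positive, the capacity is computable for every family.

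## I. Introduction

Ordinary communication has a history. Replies follow questions, acknowledgments follow packets, and a busy minute tends to follow a busy minute. Someone who hides a message in everyday traffic has to reproduce these dependencies, since a watcher can test for them as easily as for letter frequencies.

Kadhe, Jaggi, Bakshi and Sprintson [1] showed how to hide a message, without any key, from a watcher who sees only part of a network. Alice sends traffic to Bob over several links. Willie reads some of the links, and Alice does not know which. She makes every set that he might read look innocent, and places her message in the correlations that only Bob can see. For innocent traffic that is i.i.d. in time, they expressed the capacity as a finite entropy maximization. They named the i.i.d. assumption as a limitation and proposed more realistic sources as the next problem. This paper addresses that problem.

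One might expect to handle memory by solving the same maximization on long blocks. The difficulty is that deniable blocks cannot in general be placed end to end. Willie also observes the boundaries between them, and a repair that convinces him on one set of links may betray Alice on an overlapping set. We show that this difficulty can be as hard as the halting problem, even if the innocent traffic has only one step of memory.

**Our contributions** are as follows.

First, for every stationary ergodic innocent process, the reliable-deniable-hidable capacity is
$$\max_Q h(Q)-\max_W h(P_W).$$
Here $h$ is entropy rate, $P_W$ is the innocent process on a set $W$ that Willie may tap, and $Q$ ranges over the stationary processes having all these marginals (Theorem 1). The codes give Willie exactly the innocent distribution for every message.

Second, for rational Markov traffic this number can be computed if Willie's family is acyclic, or if the chain has no forbidden transitions (Theorem 2).

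Third, and mainly, for *every* family that is not acyclic we identify the set of capacities of rational Markov traffic. It consists of all nonnegative numbers that an algorithm can approach from above (Theorem 3). Hence there is one finitely described three-link network on which every algorithmically generated list of achievable rates stays a fixed distance below capacity.

In the last construction, deniability forces a hidden real parameter of Alice's transmission to remain constant for all time. Rare stretches of the traffic then subject this one parameter to infinitely many arithmetic tests. However rare a test is, it limits Alice's rate everywhere.

## II. Related Work

*Deniable protocols and steganography:* Covert communication over noisy memoryless channels was studied in [2], [3], and stealth together with secrecy in [4]. Song *et al.* [5] added a jammer to the multipath model and obtained inner bounds, again for i.i.d. traffic. Perfectly secure steganography is known for i.i.d. [6] and finite-memory [7] covertexts. There the warden sees the whole transmission, so the problem of matching several overlapping views does not arise.

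*Marginal problems:* Acyclic families are those for which consistent marginals always have a joint distribution [8], [9]. In the cyclic case, three-way tables with prescribed two-way marginals can express every linear program [10], and an acyclic/cyclic complexity dichotomy is known for integer tables [11]. Those problems are finite and decidable. Stationary couplings of processes are called joinings, and their approximation by blocks is standard; see [12].

*Uncomputable capacities:* Elkouss and Pérez-García [13] showed that no algorithm approximates the capacity of all finite-state channels. Wydaeghe [14] showed that the capacities of rational Gaussian relay networks are exactly the nonnegative *lower* semicomputable reals, and surveys similar results for other channels. In that setting a good code can be repeated, so achievability can be certified and the converse cannot. Here the situation is reversed. Our range of numbers is the one that Hochman and Meyerovitch [15] found for the entropies of shifts of finite type in two or more dimensions. Their theorem, like Pivato's undecidability theorem for stationary marginals [16], needs a lattice of dimension at least two. Our construction has only a time axis.

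*The work of Kadhe et al.* [1] is the closest to this paper.

- We use its definitions, and Theorem 1 reduces to its formulas for i.i.d. traffic.
- We keep its device of using only a fraction $1/n$ of the bins, so that Bob can recognize innocent traffic.
- We replace its random binning of type classes by a vertex of a linear program, a rounding method familiar from scheduling [17].

Other borrowed ideas are credited where they are used.

## III. Problem Formulation

### A. Notational Conventions

Logarithms are binary, $H_2$ is the binary entropy function, $\mathbb V$ is total variation distance, and $\mathbb N=\{0,1,\dots\}$. The $j$-th unit vector is $\mathbf 1_j$. Processes are indexed by $\mathbb Z$. For a stationary finite-alphabet law $Q$, we write $Q^n$ for the law of $n$ consecutive symbols, and $h(Q)=\lim H(Q^n)/n=\inf H(Q^n)/n$.

We use three standard facts [18]. Entropy rate is upper semicontinuous under weak convergence. It equals the average of the entropy rates of the ergodic components. For ergodic $Q$, the quantity $-\frac1n\log Q^n(X_1,\dots,X_n)$ tends to $h(Q)$ in probability (the Shannon–McMillan theorem).

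A real number is *computable* if an algorithm approximates it to any requested accuracy. It is *upper* (*lower*) *semicomputable* if it is the infimum (supremum) of a computable sequence of rationals. A number is computable exactly when it is both.

### B. Problem Statement

There are $C$ noiseless links. Link $i$ has a finite alphabet $\mathcal X_i$; in the language of [1], a large link is a bundle of binary links tapped together. Put $\mathcal X=\prod_i\mathcal X_i$ and $\Lambda=\log|\mathcal X|$.

Willie reads one set of links $W\in\mathfrak W$ throughout the transmission. The family $\mathfrak W$ is public, but his choice is not. We assume that every link belongs to some member of $\mathfrak W$. A subscript $W$ denotes restriction to the links in $W$.

The *innocent traffic* is a stationary ergodic law $P$ on $\mathcal X^{\mathbb Z}$, known to everyone. An innocent Alice sends a sample of $P^n$. A code consists of distributions $Q_1,\dots,Q_K$ on $\mathcal X^n$ and a decoder $\mathrm{Dec}:\mathcal X^n\to\{0,1,\dots,K\}$, where $0$ means "innocent". An active Alice has a uniform message $M\in\{1,\dots,K\}$ and sends $\mathbf X\sim Q_M$. The code is public and there is no shared key.

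**Definition 1.** A code is

1. *$(1-\epsilon)$-reliable* if $P^n(\mathrm{Dec}\ne0)+\Pr(\mathrm{Dec}(\mathbf X)\ne M)\le\epsilon$;
2. *$(1-\epsilon)$-deniable* if $\mathbb V(\mathrm{law}(\mathbf X_W),P_W^n)\le\epsilon$ for all $W\in\mathfrak W$;
3. *$(1-\epsilon)$-hidable* if $|K\Pr(M=m\mid \mathbf X_W=w)-1|\le\epsilon$ for all $m$, all $W\in\mathfrak W$ and all $w$ of positive probability.

The capacity $C_{h,d}$ is the supremum of the rates $R>0$ such that, for every $\epsilon>0$ and all large $n$, some code with $K\ge2^{nR}$ has all three properties. It is zero if there is no such rate. The capacity $C_d$ is defined in the same way without hidability.

**Definition 2.** *Rational Markov traffic* is a stationary irreducible Markov chain, with rational transition probabilities, whose state space is a subset of $\mathcal X$. It is *1-dependent* if $(X_t)_{t\le0}$ is independent of $(X_t)_{t\ge2}$.

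**Definition 3.** The family $\mathfrak W$ is *acyclic* if its members can be ordered $W_1,\dots,W_s$ so that, for each $j\ge2$, the set
$$S_j=W_j\cap(W_1\cup\dots\cup W_{j-1})$$
lies in a single earlier member. Otherwise it is *cyclic*.

For example, the family of all $Z$-element sets of links is cyclic when $2\le Z<C$. We call the case $C=3$, $Z=2$ the *triangle*.

*Toy Example:* Two links carry identical copies of a binary Markov chain that flips with probability $p\in(0,\frac12)$, and Willie taps either link. For a single use, Alice can send a random bit on one link and its sum with a message bit on the other. Each link then has exactly its innocent law. If she repeats this scheme, however, each link flips half of the time and Willie notices. The results below give $C_{h,d}=H_2(p)$.

## IV. Encoders for Traffic with Memory

### A. Main Result for Stationary Traffic

Call a stationary law $Q$ on $\mathcal X^{\mathbb Z}$ a *joining* if $Q_W=P_W$ for all $W\in\mathfrak W$. Define
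$$h^*=\sup_{Q\text{ a joining}}h(Q),\qquad \bar h=\max_{W\in\mathfrak W}h(P_W),$$
$$H_n^*=\max\{H(q):\ q\text{ a law on }\mathcal X^n,\ q_W=P^n_W\ \text{for all }W\in\mathfrak W\}.$$

**Theorem 1.** *For every stationary ergodic $P$ and every family $\mathfrak W$,*
$$C_{h,d}=h^*-\bar h. \tag{1}$$
*Every positive rate below this value is achieved by codes with $(Q_m)_W=P_W^n$ for all $m$ and $W$. Moreover $C_d\le h^*$, with equality if $h^*>\bar h$.*

For i.i.d. traffic $H_n^*=nH_1^*$, so the next lemma recovers the formulas of [1]. Some condition is needed for equality in $C_d\le h^*$, as [1, Remark 1] observes. All lemmas are proved in Appendix A.

**Lemma 1.** *An ergodic joining attains $h^*$, and $h^*=\lim_n H_n^*/n=\inf_n H_n^*/n$.*

### B. Converse

Consider reliable and deniable codes with $n\to\infty$ and $\epsilon\to0$. Fano's inequality gives
$$(1-\epsilon)\log K\le 1+I(M;\mathbf X). \tag{2}$$

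Fix $k$. Cut $\mathbf X$ into $\lfloor n/k\rfloor$ blocks of length $k$ and a remainder, and let $\bar q$ be the average of the laws of the blocks. By subadditivity and concavity,
$$H(\mathbf X)\le (n/k)H(\bar q)+k\Lambda.$$
Each $\bar q_W$ is within $\epsilon$ of $P^k_W$, so compactness gives $\limsup H(\bar q)\le H_k^*$. Since $k$ is arbitrary, Lemma 1 yields $H(\mathbf X)\le nh^*+o(n)$. Together with (2), this proves $C_d\le h^*$.

If the codes are also hidable, then $I(M;\mathbf X_W)\le\log(1+\epsilon)\le1$, and therefore
$$I(M;\mathbf X)\le 1+H(\mathbf X)-H(\mathbf X_W).$$
Couple $\mathbf X_W$ to a sample of $P_W^n$ so that they differ with probability at most $\epsilon$. Fano's inequality then gives $H(\mathbf X_W)\ge nh(P_W)-1-\epsilon n\Lambda$. Taking $W$ with $h(P_W)=\bar h$ proves $C_{h,d}\le h^*-\bar h$.

### C. Achievability

Let $Q$ be an ergodic joining with entropy rate $h^*$. Take $R\ge0$ and $\delta>0$ with $R+2\delta<h^*-\bar h$. Put $K=\lceil2^{nR}\rceil$ and $L=nK$.

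**Codebook:** Let $\mathcal T$ be the set of $x\in\mathcal X^n$ such that
$$Q^n(x)\le2^{-n(h^*-\delta)},\qquad P_W^n(x_W)\ge2^{-n(\bar h+\delta)}\quad\text{for all }W\in\mathfrak W.$$
The Shannon–McMillan theorem gives $Q^n(\mathcal T)\to1$. For each $W$, the words of $\mathcal T$ have at most $2^{n(\bar h+\delta)}$ distinct restrictions $w$ to $W$.

We assign these words fractionally to $L$ bins. Consider the arrays $\lambda(x,\ell)\ge0$, for $x\in\mathcal T$ and $1\le\ell\le L$, that satisfy
$$\sum_\ell\lambda(x,\ell)=1,\qquad \sum_{x\in\mathcal T:\,x_W=w}Q^n(x)\Big(\lambda(x,\ell)-\frac1L\Big)=0 \tag{3}$$
for all $x,\ell,W,w$. They form a polytope, which contains the constant array $1/L$. Choose a vertex.

A vertex has at most as many positive entries as there are nontrivial equations, and each $x$ accounts for at least one positive entry. Hence at most $L|\mathfrak W|2^{n(\bar h+\delta)}$ words are split between bins. The sets $\mathcal D_\ell=\{x\in\mathcal T:\lambda(x,\ell)=1\}$ are disjoint, and
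$$\gamma_n:=1-\sum_\ell Q^n(\mathcal D_\ell)\le Q^n(\mathcal T^c)+L|\mathfrak W|\,2^{-n(h^*-\bar h-2\delta)}\longrightarrow0.$$

**Encoding:** Set $\lambda(x,\ell)=1/L$ for $x\notin\mathcal T$. Bin $\ell$ is sent by drawing a word from
$$Q_\ell(x)=L\,Q^n(x)\lambda(x,\ell).$$

**Deniability and Hidability:** By (3), $(Q_\ell)_W=Q^n_W=P_W^n$ for every $\ell$ and $W$. In particular, $Q_\ell$ is a probability distribution. Both requirements hold with $\epsilon=0$, whichever bins are used as messages.

**Decoding and Reliability:** The average over the $L$ bins of
$$Q_\ell(\mathcal D_\ell^c)+K\,P^n(\mathcal D_\ell) \tag{4}$$
is at most $\gamma_n+1/n$. Use as messages the $K$ bins for which (4) is smallest. Bob outputs such an $\ell$ if he receives a word of $\mathcal D_\ell$, and outputs $0$ otherwise. The sum of his two error probabilities is the average of (4) over the chosen bins, which tends to zero. This proves (1).

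**Deniability alone:** Suppose $h^*>\bar h$ and $0<R'<h^*$. Run the construction with $R=0$, taking also $\delta<h^*-R'$. It gives a law $Q_1\le nQ^n$ with the innocent marginals, and a set $\mathcal D_1\subseteq\mathcal T$ with $Q_1(\mathcal D_1^c)+P^n(\mathcal D_1)\to0$.

Partition $[0,1)$ into intervals of lengths $Q_1(x)$, and also into $K'=\lceil2^{nR'}\rceil$ equal pieces. To send $m$, Alice picks a uniform point in piece $m$ and transmits the word whose interval contains it. Her transmission has law $Q_1$, so it is deniable. Bob outputs $m$ if the received word is in $\mathcal D_1$ and its interval lies inside piece $m$, and outputs $0$ otherwise. The words of $\mathcal D_1$ whose intervals meet two pieces have total $Q_1$-probability at most $K'n2^{-n(h^*-\delta)}\to0$. Hence $C_d=h^*$. ∎

## V. Computable Capacities

Lemma 1 gives no rate of convergence. In two situations we can supply one.

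### A. Main Result for Acyclic Families and Positive Chains

**Theorem 2.**

*(a) If $\mathfrak W$ is acyclic, then for every stationary ergodic $P$, in the notation of Definition 3,*
$$C_{h,d}=\sum_{j=1}^s h(P_{W_j})-\sum_{j=2}^s h(P_{S_j})-\max_j h(P_{W_j}). \tag{5}$$

*(b) If $P$ is a Markov chain in which every transition between states has probability at least $\tau>0$, then for every $\mathfrak W$,*
$$0\le \frac{H_n^*}{n}-h^*\le\frac{3\Lambda}{\tau^2n}. \tag{6}$$

*In either case, an algorithm computes $C_{h,d}$ to any requested accuracy from the description of rational Markov traffic.*

### B. Proof

**Acyclic families:** Put $S_1=\emptyset$. Every block $\mathbf X$ with the innocent marginals satisfies
$$H(\mathbf X)\le\sum_jH(\mathbf X_{W_j}\mid \mathbf X_{S_j})=\sum_j\big(H(P^n_{W_j})-H(P^n_{S_j})\big).$$
Equality is attained by the usual construction [8]: in order of $j$, draw $\mathbf X_{W_j\setminus S_j}$ from its innocent conditional law given $\mathbf X_{S_j}$, using fresh randomness. Since $S_j$ lies in an earlier member, induction shows that $\mathbf X_{W_j}$ has its innocent law. Lemma 1 and Theorem 1 now give (5).

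**Positive chains:** We apply the splitting idea of [19] at both ends of a block. Let $T$ be the transition matrix and $\mu$ its stationary law. Let $P^n_{u,v}$ be the law of $(X_1,\dots,X_n)$ given $X_0=u$ and $X_{n+1}=v$. For each pair of states $(u,v)$, take the largest entropy of a law with the same $\mathfrak W$-marginals as $P^n_{u,v}$. Let $\underline H_n$ be the least of these entropies, and put $\underline H_0=H_0^*=0$.

The ratio
$$\frac{P^n_{u,v}(x)}{P^n(x)}=\frac{T(u,x_1)\,T(x_n,v)}{\mu(x_1)\,T^{n+1}(u,v)}$$
is at least $\tau^2$ and depends only on $(x_1,x_n)$. So, for $n\ge2$, the law $P^n_{u,v}$ is a mixture. With probability $\tau^2$ one samples from $P^n$. Otherwise one samples $(x_1,x_n)$ from some law and fills the interior from $P^{n-2}_{x_1,x_n}$.

Replace $P^n$ and each interior law by a maximum-entropy law with the same marginals. The marginals of the mixture do not change, so concavity gives
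$$\underline H_n\ge\tau^2H_n^*+(1-\tau^2)\underline H_{n-2}.$$
Also $H_n^*\le H_{n-2}^*+2\Lambda$. Thus $\Delta_n=H_n^*-\underline H_n$ satisfies $\Delta_n\le(1-\tau^2)(\Delta_{n-2}+2\Lambda)$. Starting from $\Delta_0=0$ and $\Delta_1\le\Lambda$, induction gives $\Delta_n\le2\Lambda/\tau^2$.

Now sample the innocent chain at times $0,n+1,\dots,N(n+1)$. Given these states, fill the $N$ gaps independently, using the maximizers for their endpoints. Every $W$ sees exactly its innocent law, so $H^*_{N(n+1)+1}\ge N\underline H_n$. Letting $N\to\infty$ gives $(n+1)h^*\ge H_n^*-2\Lambda/\tau^2$. Since $h^*\le\Lambda$, (6) follows.

**Computation:** For rational Markov traffic, $H_n^*$ is the maximum of entropy over an explicit rational polytope, so it is computable. If $Y$ is the restriction of the chain to any set of links, then, as in [20],
$$H(Y_1^n)\ge nh(Y)=H(Y_1^n\mid Y_{\le0})\ge H(Y_1^n\mid X_0)\ge H(Y_1^n)-\Lambda. \tag{7}$$
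Hence $\bar h$ and all terms of (5) are computable. In case (b), so is $h^*$, by (6). ∎

## VI. Uncomputable Capacities

### A. Main Result for Cyclic Families

**Theorem 3.** *Fix any cyclic family $\mathfrak W$, and allow arbitrary finite link alphabets.*

*(a) A real number is the capacity $C_{h,d}$ of some rational Markov traffic if and only if it is nonnegative and upper semicomputable. Each such number is attained by 1-dependent traffic.*

*(b) From a Turing machine and an integer $k\ge1$ one can compute 1-dependent rational Markov traffic with $C_{h,d}=0$ if the machine halts, and $C_{h,d}\ge k$ if it does not.*

With Theorem 2, this shows that the capacity of rational Markov traffic can be computed for a family $\mathfrak W$ if and only if $\mathfrak W$ is acyclic. For a cyclic family, no algorithm achieves any fixed additive error.

**Corollary 1.** *On the triangle there is 1-dependent rational Markov traffic for which neither $C_{h,d}$ nor $C_d$ is a computable number. The same holds with three binary links for a stationary ergodic Markov chain of some finite order with rational transition probabilities.*

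The corollary is proved in Appendix B. In these examples the capacity is upper semicomputable but not computable. It is therefore not the supremum of any computable sequence of achievable rates.

### B. Converse

By Theorem 1 and Lemma 1, $C_{h,d}=\inf_n(H_n^*/n-\bar h)$. For rational Markov traffic these terms are computable uniformly in $n$, by the last step of Section V. Hence $C_{h,d}$ is upper semicomputable.

### C. Achievability

We first express the desired number as the value of a random linear recursion. We then enforce the recursion by prescribing three marginal processes. Finally we turn these marginals into the views of a network.

**Linear systems:** A *linear system* consists of a finite set $\mathcal E$ of letters, a positive rational distribution on $\mathcal E$, and a rational $d\times d$ matrix $\Gamma_e$ for each letter. Entries may be negative. Let $E=(E_t)_{t\in\mathbb Z}$ be i.i.d. letters.

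A *solution* is a sequence of random vectors $\xi_t\in[0,1]^d$, obtained by applying one measurable function to the shifts of $E$, such that
$$\xi_t=\Gamma_{E_t}\,\xi_{t-1}\quad\text{almost surely.} \tag{8}$$
The zero sequence is always a solution. The *value* of the system is the supremum, over solutions, of
$$\mathcal H(\xi)=\mathbb E\sum_{j=1}^dH_2(\xi_{0,j}).$$

Products of matrices can evaluate polynomials, a classical device in the theory of weighted automata [21]. In the next lemma two coordinates are conserved, and the requirement $\xi_t\ge0$ tests them against every value of a pair of polynomials.

**Lemma 2.** *Given integer polynomials $f,g$ in $r$ variables, an integer $k\ge1$ and a rational $\delta\in(0,1)$, one can compute a linear system whose value is the maximum of*
$$kH_2(\theta)+\rho(\theta,\eta)$$
*over all $(\theta,\eta)\in[0,1]^2$ satisfying*
$$\theta f(\mathbf n)+\eta g(\mathbf n)\ge0\quad\text{for all }\mathbf n\in\mathbb N^r. \tag{9}$$
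*Here $\rho:[0,1]^2\to[0,\delta]$ is continuous and $\rho(0,0)=0$. The maximum of $kH_2(\theta)+\rho(\theta,\eta)$ over any given rational polygon in $[0,1]^2$ is computable, uniformly in all the data.*

**Choosing the system:** Let $\mathcal R_0,\mathcal R_1,\dots$ be a standard numbering of the recursively enumerable subsets of $\mathbb N^2$. We use two classical theorems.

- *The Davis–Putnam–Robinson–Matiyasevich theorem* [22]: every recursively enumerable set of tuples of natural numbers is a projection of the set of natural zeros of an integer polynomial. In particular, there is an integer polynomial $D$ such that $(p,q)\in\mathcal R_\nu$ if and only if $D(\nu,p,q,\mathbf z)=0$ for some tuple $\mathbf z$ of natural numbers.
- *Kleene's recursion theorem* [23]: for every recursively enumerable $\mathcal U\subseteq\mathbb N^3$ there is a $\nu$ with $\mathcal R_\nu=\{(p,q):(\nu,p,q)\in\mathcal U\}$.

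For part (b), the first theorem lets us compute a polynomial $D_0$ that has a natural zero exactly when the given machine halts. Apply Lemma 2 with $f=g=D_0^2-1$. If the machine halts, (9) forces $\theta=\eta=0$, and the value is $0$. Otherwise (9) always holds, and the value is at least $k$.

For part (a), we show that every upper semicomputable $\beta\ge0$ is the value of a linear system. Zero matrices give $\beta=0$, so let $\beta>0$. Fix an integer $k>\beta$ and a positive rational $\delta<\min(1,\beta)$. For each $\nu$, apply Lemma 2 to the following polynomials in $(p,q,\mathbf z)$:
$$f=-q,\qquad g=p+q\,D(\nu,p,q,\mathbf z)^2.$$
Call the resulting function $\rho_\nu$, and for $\alpha\in[0,1]$ put
$$V_\nu(\alpha)=\max\{kH_2(\theta)+\rho_\nu(\theta,\eta):\ 0\le\eta\le1,\ 0\le\theta\le\alpha\eta\}.$$
This function is continuous and nondecreasing, and $V_\nu(0)\le\delta<\beta<k\le V_\nu(1)$. It is computable at rational $\alpha$, uniformly in $\nu$.

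Since $\beta$ is upper semicomputable, the relation $V_\nu(p/q)>\beta$ is recursively enumerable. The recursion theorem therefore gives a $\nu$ with
$$\mathcal R_\nu=\{(p,q):\ q\ge1,\ p\le q,\ V_\nu(p/q)>\beta\}.$$
Let $\alpha$ be the infimum of $p/q$ over this set. Then $0<\alpha\le1$, and continuity gives $V_\nu(\alpha)=\beta$.

For this $\nu$, condition (9) says that $\eta(p+qD^2)\ge\theta q$ for all $(p,q,\mathbf z)$. The inequalities at the zeros of $D$ together say exactly that $\theta\le\alpha\eta$. This implies $\theta\le\eta$, and hence all the other inequalities, in which $D^2\ge1$. So the value of the system is $V_\nu(\alpha)=\beta$.

**Prescribing three views:** A *path problem* consists of the following data:

- a finite set $\Omega$, with five functions $\mathrm{in},\mathrm{out},\pi_1,\pi_2,\pi_3$ on it;
- an i.i.d. $\Omega$-valued reference process $\omega^\circ$ with rational probabilities, on which $\mathrm{in}$ and $\mathrm{out}$ have the same constant value.

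A *path* is a sequence $\omega$ with $\mathrm{in}(\omega_t)=\mathrm{out}(\omega_{t-1})$ for all $t$. A stationary random path is *feasible* if, for each $i$, the process $\pi_i(\omega)=(\pi_i(\omega_t))_t$ has the law of $\pi_i(\omega^\circ)$. The *gap* of the problem is
$$\sup_{\omega\text{ feasible}}h(\omega)-\max_i h(\pi_i(\omega^\circ)).$$

We will turn a linear system into a path problem whose gap is twice its value. The vector $\xi_t$ will be the conditional mean, given $E$, of a vector of hidden bits. We need observations that enforce a linear equation on these means, yet have the same law for every solution. The following lemma provides them. It is in the spirit of von Neumann's method for extracting a fair bit from a coin of unknown bias [24].

**Lemma 3.** *Let $\mathcal S$ be finite, let $\varphi:\mathcal S\to\mathbb Q^d$, and put $\mathcal C=\{\pm\mathbf 1_1,\dots,\pm\mathbf 1_d\}$. One can compute a finite set $\mathcal A$, an integer $\kappa$, and maps $b:\mathcal S\times\mathcal A\to\mathcal A$, $c:\mathcal S\times\mathcal A\to\mathcal C$ and $F:\mathcal A\to\mathbb Q^d$ such that:*

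*(i) each $b(s,\cdot)$ is a permutation of $\mathcal A$;*

*(ii) $\varphi(s)=\kappa\,c(s,a)+F(a)-F(b(s,a))$ for all $s,a$;*

*(iii) if $S$ is a random element of $\mathcal S$ with $\mathbb E\varphi(S)=0$, and $A$ is uniform on $\mathcal A$ and independent of $S$, then $c(S,A)$ is uniform on $\mathcal C$.*

Given a linear system, add a formal letter $*$ with $\Gamma_*$ the identity matrix. Apply Lemma 3 to
$$\mathcal S=(\mathcal E\cup\{*\})\times\{0,1\}^d\times\{0,1\}^d,\qquad\varphi(e,j,j')=j'-\Gamma_ej.$$
Let $\Omega$ consist of all tuples $(E,J^0,J^1,J^2,A^1,A^2)$ with $E\in\mathcal E$, $J^i\in\{0,1\}^d$ and $A^i\in\mathcal A$. Put $\mathrm{in}=J^0$ and $\mathrm{out}=J^2$. Write
$$S^1=(E,J^0,J^1),\quad S^2=(*,J^1,J^2),\quad B^i=b(S^i,A^i),\quad C^i=c(S^i,A^i).$$
The three views are
$$\pi_1=(E,C^1,A^2),\qquad\pi_2=(E,A^1,C^2),\qquad\pi_3=(E,B^1,B^2). \tag{10}$$
Consecutive tests share a hidden vector, so their outputs $C$ may be dependent. This is why (10) sends them to different views.

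In the reference process all $J^i$ are zero, $E$ has the letter distribution, and $A^1,A^2$ are uniform, all independently. By (i) and (iii), each reference view consists of the letter process together with two independent i.i.d. uniform processes. Put $h_0=H(E_0)+2\log|\mathcal A|$. Both $\omega^\circ$ and $\pi_3(\omega^\circ)$ have entropy rate $h_0$, so
$$\max_ih(\pi_i(\omega^\circ))=h_0. \tag{11}$$

*Every feasible path gives a solution.* Let $\omega$ be feasible. Each of $A_t^i,B_t^i,C_t^i$ appears in a view together with $E$, so each is uniform given the entire sequence $E$. Taking conditional expectations in (ii) gives $\mathbb E[\varphi(S_t^i)\mid E]=0$. Thus $\xi_t=\mathbb E[J_t^2\mid E]$ satisfies
$$\xi_t=\mathbb E[J_t^1\mid E]=\Gamma_{E_t}\mathbb E[J_t^0\mid E]=\Gamma_{E_t}\xi_{t-1}.$$
By stationarity, $\xi$ is a solution. Since $J^0_t=J^2_{t-1}$,
$$H(\omega_1,\dots,\omega_n)\le nh_0+d+\sum_{t=1}^nH(J^1_t,J^2_t\mid E_1,\dots,E_n).$$
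As $t$ and $n-t$ grow, martingale convergence shows that the summand tends to $H(J_0^1,J_0^2\mid E)$, which is at most $2\mathcal H(\xi)$. Hence $h(\omega)\le h_0+2\mathcal H(\xi)$.

*Every solution gives a feasible path.* Let $\xi$ be a solution. Given $E$, draw all coordinates of all the vectors $J_t^1,J_t^2$ independently, so that both vectors have mean $\xi_t$. Put $J^0_t=J^2_{t-1}$, and draw all $A_t^i$ uniformly and independently of everything else. This is a stationary path.

Given $E$, the tuples $(J^2_{t-1},J^1_t,A^1_t)$ are independent for different $t$, and independent of the process $A^2$. By (8) and (iii), each $C_t^1$ is uniform. So $\pi_1(\omega)$ has the reference law. The same argument with the tuples $(J^1_t,J^2_t,A^2_t)$ applies to $\pi_2$. By (i), all $B_t^i$ are independent and uniform given the letters and hidden vectors, which settles $\pi_3$. Finally,
$$H(\omega_1,\dots,\omega_n)\ge H(E_1,\dots,E_n)+H(\omega_1,\dots,\omega_n\mid E)\ge n\big(h_0+2\mathcal H(\xi)\big).$$

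Together with (11), these two arguments show that the gap is exactly twice the value of the system.

**Building the network:** A path problem has a hard constraint joining consecutive times, whereas a network has only its marginals. We make Willie enforce the constraint without learning the hidden path. The method is to secret-share the path among three links, in such a way that pairwise consistency implies correctness. This idea comes from zero-knowledge proofs based on multiparty computation [25], [26].

**Lemma 4.** *From a path problem one can compute 1-dependent rational Markov traffic on the triangle for which $h^*-\bar h$ equals the gap.*

**Lemma 5.** *Let $\mathfrak W$ be cyclic. From 1-dependent rational Markov traffic on the triangle one can compute 1-dependent rational Markov traffic for $\mathfrak W$ with the same value of $h^*-\bar h$.*

By these lemmas and Theorem 1, every linear system can be converted effectively into 1-dependent rational Markov traffic for $\mathfrak W$ whose capacity is twice the value of the system. To obtain a prescribed capacity, use a system whose value is half of it. This proves (a), and the system built from $D_0$ proves (b). ∎

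## VII. Conclusion

For stationary ergodic traffic, the reliable-deniable-hidable capacity is the largest entropy rate compatible with all of Willie's possible views, less the largest entropy rate of a view. For rational Markov traffic it can be computed when the views form an acyclic family or the chain has no forbidden transitions. On every cyclic family, one step of memory already produces every nonnegative upper semicomputable number.

The alphabets in our construction are very large, and we have not tried to minimize them. We also leave open the value of $C_d$ in the boundary case $h^*=\bar h$.

## Appendix A: Proofs of Lemmas

### A. Proof of Lemma 1

The joinings form a weakly compact set containing $P$, so upper semicontinuity gives a maximizer. Each $P_W$ is ergodic, so almost every ergodic component of a joining is a joining. Since entropy rate is the average over components, some ergodic joining attains $h^*$.

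Every joining $Q$ satisfies $H_n^*\ge H(Q^n)\ge nh(Q)$, so $H_n^*/n\ge h^*$ for all $n$.

Conversely, concatenate independent blocks drawn from a maximizer for $H_n^*$, and shift by a uniform element of $\{0,\dots,n-1\}$. The result is stationary and has entropy rate $H_n^*/n$. A window of length $k$ crosses a block boundary with probability at most $k/n$, so its $W$-marginal is within $k/n$ of $P_W^k$. Every weak limit point as $n\to\infty$ is therefore a joining. Upper semicontinuity gives $\limsup H_n^*/n\le h^*$. ∎

### B. Proof of Lemma 2

Write $f=f^+-f^-$ and $g=g^+-g^-$, separating the positive and negative coefficients. Identify polynomials of degree at most $\max(\deg f,\deg g,0)$ with their coefficient vectors. The shift $(\Sigma_iu)(\mathbf n)=u(\mathbf n+\mathbf 1_i)$ is then a matrix with nonnegative integer entries.

Choose a rational $\lambda>0$ so small that all coefficients of $\lambda(f^++g^+)$ and $\lambda(f^-+g^-)$, and all row sums of each $\lambda\Sigma_i$, are at most $1$. Choose an integer $N\ge2$ with $H_2(1/N)<\delta/2$.

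The state of the system is $(\theta_1,\dots,\theta_k,\zeta,y,u,v,o)$, where $u,v$ are coefficient vectors and the other entries are scalars. Let $d$ be its dimension, and abbreviate $\theta=\theta_1$ and $\eta=N\zeta$. The letters are $\mathsf{clear}$, $\mathsf{load}$ and $1,\dots,r$. Every letter preserves $\zeta$ and sets each $\theta_j$ to $\theta_1$. The entries $y,u,v$ are updated as follows.

| Letter | new $y$ | new $u$ | new $v$ |
|---|---|---|---|
| $\mathsf{clear}$ | $0$ | $0$ | $0$ |
| $\mathsf{load}$ | $\eta$ | $\lambda(\theta f^++\eta g^+)$ | $\lambda(\theta f^-+\eta g^-)$ |
| $i$ | $0$ | $\lambda\Sigma_iu$ | $\lambda\Sigma_iv$ |

In every case the new $o$ is $u(\mathbf 0)-v(\mathbf 0)$, evaluated on the new $u$ and $v$. All updates are linear with rational coefficients. Give $\mathsf{clear}$ probability $1-\delta/(2d)$, and divide the rest equally among the other letters.

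In any solution, $\theta$ and $\eta$ are shift-invariant functions of an i.i.d. sequence, so they are almost surely constant. The entry $y$ after a $\mathsf{load}$ forces $\eta\le1$. Almost surely a $\mathsf{clear}$ has occurred in the past, so the state is determined by $(\theta,\eta)$ and the letters since the last $\mathsf{clear}$.

Conversely, each $(\theta,\eta)\in[0,1]^2$ defines in this way a sequence satisfying (8). By the choice of $\lambda$, we have $|o|\le1$, and all other coordinates lie in $[0,1]$. So the sequence is a solution exactly when $o\ge0$ almost surely.

Look at the most recent letter outside $\{1,\dots,r\}$. If it is $\mathsf{clear}$, then $o=0$. If it is $\mathsf{load}$, and letter $i$ has occurred $n_i$ times since, then
$$o=\lambda^{1+n_1+\dots+n_r}\big(\theta f(\mathbf n)+\eta g(\mathbf n)\big).$$
Every $\mathbf n\in\mathbb N^r$ occurs with positive probability. Hence the solutions correspond exactly to the pairs satisfying (9).

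For every $(\theta,\eta)\in[0,1]^2$ define
$$\rho(\theta,\eta)=H_2(\eta/N)+\mathbb E\sum_{x}H_2(\max\{x,0\}),$$
where $x$ runs over the coordinates of $(y,u,v,o)$ at time $0$. For a solution, $\mathcal H(\xi)=kH_2(\theta)+\rho(\theta,\eta)$. The sum vanishes when $E_0=\mathsf{clear}$, so $0\le\rho\le\delta$. Clearly $\rho(0,0)=0$.

Discarding the event that none of the last $\ell$ letters is $\mathsf{clear}$ changes $\rho$ by at most $d\,2^{-\ell}$, uniformly in $(\theta,\eta)$. What remains is an explicit finite rational combination of functions $H_2(\max\{a\theta+a'\eta,0\})$ with rational $a,a'$. Thus $\rho$ is computable and has a computable modulus of continuity. Maxima over rational polygons can therefore be computed on a sufficiently fine finite net. ∎

### C. Proof of Lemma 3

Choose a positive integer $\kappa\ge d\max_{s,j}|\varphi_j(s)|$. For each $s$, define a distribution on $\mathcal C$ by
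$$\gamma_s(\pm\mathbf 1_j)=\frac1{2d}\pm\frac{\varphi_j(s)}{2\kappa}.$$
Its mean is $\varphi(s)/\kappa$. Let $N$ be a common denominator of all these probabilities, and choose maps $c_s:\mathbb Z_N\to\mathcal C$ that carry the uniform distribution to $\gamma_s$.

The vectors $\kappa c_s(i)-\varphi(s)$ sum to zero over $i\in\mathbb Z_N$. Their partial sums therefore define $F_s:\mathbb Z_N\to\mathbb Q^d$ with
$$F_s(i+1)-F_s(i)=\kappa c_s(i)-\varphi(s)\quad\text{for all }i\in\mathbb Z_N.$$
Put $\mathcal A=\mathbb Z_N^{\mathcal S}$, and for $a=(a_s)_{s\in\mathcal S}$ define
$$b(s,a)=a+\mathbf 1_s,\qquad c(s,a)=c_s(a_s),\qquad F(a)=\sum_sF_s(a_s).$$
Property (i) is clear, and (ii) follows from $F(b(s,a))-F(a)=F_s(a_s+1)-F_s(a_s)$. In (iii), the law of $c(S,A)$ is $\mathbb E\gamma_S$, which is uniform when $\mathbb E\varphi(S)=0$. ∎

### D. Proof of Lemma 4

Identify $\Omega$ with $\mathbb Z_m$. Label the values of the five functions by elements of a sufficiently large $\mathbb Z_q$, using the same labelling for $\mathrm{in}$ and $\mathrm{out}$. Put $G=\mathbb Z_q^5$ and
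$$\Phi=(\mathrm{in},\mathrm{out},\pi_1,\pi_2,\pi_3):\mathbb Z_m\to G.$$
The components of $y\in G$ are written $y^{\rm in},y^{\rm out},y^1,y^2,y^3$.

*The links.* At each time the three links carry
$$(r_1,y_1,U_1),\qquad(r_2,y_2,U_2),\qquad(r_3,y_3,v),$$
where $r_i\in\mathbb Z_m$ and $y_i,v\in G$, and $U_1,U_2$ are tables $\mathbb Z_m\to G$. Call a traffic sequence *legal* if at every time $t$
$$U_1(x)+U_2(x)=\Phi(r_1+r_2+x)-y_1-y_2\quad\text{for all }x\in\mathbb Z_m, \tag{12}$$
$$v=U_1(r_3),\qquad y_3-v=U_2(r_3), \tag{13}$$
$$y_i^i=0,\qquad y_i^{\rm in}(t)=y_i^{\rm out}(t-1)\qquad(i=1,2,3). \tag{14}$$
Each of these equations involves at most two links.

For a legal sequence put $\omega=r_1+r_2+r_3$. Taking $x=r_3$ in (12) and using (13) gives
$$y_1+y_2+y_3=\Phi(\omega). \tag{15}$$
By (14), $\omega$ is a path, and $\pi_i(\omega)$ can be read from the two links other than $i$.

*Lifting a path.* Given a path $\omega$, the legal sequences over it are obtained, each exactly once, by making these free choices at every time:

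- a splitting of $\omega_t$ as $r_1+r_2+r_3$;
- a splitting of $\mathrm{out}(\omega_t)$ as $y_1^{\rm out}+y_2^{\rm out}+y_3^{\rm out}$;
- for each $i$, a splitting of $\pi_i(\omega_t)$ between the two links other than $i$;
- the table $U_1$.

Indeed, (14) fixes the remaining components of the $y_i$, and (15) holds because $\omega$ is a path. Then (12) fixes $U_2$, the first equation of (13) fixes $v$, and the second follows from (15).

The *lift* of a stationary random path makes all these choices independently and uniformly. Its entropy rate is $h(\omega)+z$, where $z=\log(m^2q^5|G|^m)$.

*What a pair sees.* Let $\{i,j,k\}=\{1,2,3\}$ with $j<k$. At each time define
$$Z=(r_j,\ r_k,\ y_j^{\rm out},\ y_k^{\rm out},\ y_j^k,\ y_k^j,\ y_j^i,\ U_j).$$
In a lift, the $Z_t$ are i.i.d., uniform on a set of size $2^z$, and independent of $\omega$. For $j=1$, they simply parametrize the free choices. For $j=2$, note in addition that, given the path and all the splittings, (12) makes $U_2(t)$ a fixed table minus $U_1(t)$.

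The symbols on links $j,k$ at time $t$ determine $(\pi_i(\omega_t),Z_t)$. Conversely, they are a function of $(\pi_i(\omega_t),Z_t,Z_{t-1})$. To see this, recover $y_j$ and $y_k$ from (14) and $y_k^i=\pi_i(\omega_t)-y_j^i$. The one remaining entry is $U_2$, given by (12), for the pair $\{1,2\}$. For the other two pairs it is $v$, given by (13).

Consequently, the law of links $j,k$ in a lift depends only on the law of $\pi_i(\omega)$, and its entropy rate is $h(\pi_i(\omega))+z$.

*The innocent traffic.* Let $P$ be the lift of $\omega^\circ$. Let $R_t$ consist of $\omega_t^\circ$ and the choices made at time $t$, so that the $R_t$ are i.i.d. with rational probabilities. The traffic symbol $X_t$ is a function of $R_t$ and the three values $y_i^{\rm out}(t-1)$.

These three values are part of $X_{t-1}$, so $P$ is a Markov chain whose rational transition probabilities can be computed. They are also part of $R_{t-1}$, so $P$ is 1-dependent. In particular, it is irreducible on its support. By the previous step,
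$$\bar h=\max_ih(\pi_i(\omega^\circ))+z.$$

The lift of any feasible path is a joining, of entropy rate $h(\omega)+z$. Conversely, any joining $Q$ is supported on legal sequences, because each of the equations (12)–(14) holds almost surely under a pair marginal of $P$. Its path $\omega$ is feasible, because each $\pi_i(\omega)$ is read from a pair. Its symbol at time $t$ is a function of $(\omega,Z)$ at times $t-1$ and $t$, so $h(Q)\le h(\omega)+z$. Hence
$$h^*=\sup_{\omega\text{ feasible}}h(\omega)+z.$$
Subtracting $\bar h$ proves the lemma. ∎

### E. Proof of Lemma 5

Join two links by an edge if some member of $\mathfrak W$ contains both. By [9], $\mathfrak W$ is acyclic if and only if this graph has no chordless cycle of length at least four and every clique lies in a member of $\mathfrak W$. As in [11], we treat the two obstructions separately.

Give all links outside the obstruction a one-letter alphabet. Only the maximal intersections of members of $\mathfrak W$ with the obstruction then affect $h^*$ and $\bar h$. Write $(Y_1,Y_2,Y_3)$ for the three link processes of the given traffic.

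*A chordless cycle.* The maximal intersections are exactly the edges of the cycle. Place $Y_1,Y_2,Y_3,Y_3,\dots,Y_3$ around it. In every joining the copies of $Y_3$ agree, since adjacent copies do. The remaining constraints are those of the triangle, so $h^*$ and $\bar h$ are unchanged.

*A clique contained in no member.* Take a minimal one, with links $1,\dots,m$. Then $m\ge3$, and the maximal intersections are exactly its subsets of size $m-1$. Identify the alphabet of $Y_3$ with a cyclic group of order $q$. Put $Y_1,Y_2$ on links $1,2$. At each time, split $Y_3$ afresh into uniform additive shares on links $3,\dots,m$. Let $\sigma=(m-3)\log q$.

A set that omits link $1$ sees the equivalent of $(Y_2,Y_3)$ and $m-3$ independent i.i.d. uniform processes. Omitting link $2$ gives the same with $(Y_1,Y_3)$, and omitting any other link gives the same with $(Y_1,Y_2)$. So $\bar h$ increases by $\sigma$.

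Applying the same splitting to any joining of the triangle gives a joining with entropy rate larger by $\sigma$. Conversely, summing the shares in any joining gives a joining of the triangle, and loses at most $\sigma$ in entropy rate. So $h^*$ also increases by $\sigma$.

In both cases the new symbol determines the old one, and is obtained from it using at most fresh uniform randomness. The new traffic is therefore again rational, Markov and 1-dependent. ∎

## Appendix B: Proof of Corollary 1

Let $\beta$ be the sum of $4^{-j}$ over the indices $j\ge1$ of the Turing machines that never halt. It is positive and upper semicomputable. It is not computable, since its base-four digits, all $0$ or $1$, solve the halting problem. Theorem 3 gives 1-dependent traffic on the triangle with $C_{h,d}=\beta$. By Theorem 1, $C_d=\beta+\bar h$. This is also uncomputable, because $\bar h$ is computable by (7).

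For binary links, write each link symbol as $s$ bits and send it as the frame
$$1\,1\,0\,b_1\,0\,b_2\,0\cdots b_s\,0,$$
of length $\ell=2s+3$. Align the frames on the three links, and choose their common phase uniformly. The resulting traffic is stationary and ergodic. The pattern $11$ occurs only at the start of a frame, so the last $2\ell$ symbols reveal the phase, the last complete frame and the current partial frame. The traffic is therefore Markov of order $2\ell$, with rational transition probabilities.

In any joining, the pair marginals force valid, aligned frames. Conditioning on the phase and reading the frames gives a bijection with the joinings of the original traffic, under which entropy rates differ by the factor $\ell$. Thus $h^*$ and $\bar h$ are both divided by $\ell$. By Theorem 1, so are the two capacities. ∎
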